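\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Trap}{\textsc{TRAP}}
\newcommand{\Snare}{\textsc{SNARE}}
\newcommand{\Rled}{R_{\mathsf{led}}}
\newcommand{\Rone}{R_{\mathsf{one}}}
\newcommand{\Cfin}{C_{\mathsf{fin}}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\parent}{\mathsf{par}}

\title{\textbf{How Far Exclusion Can Go: Rollback Bounds for\\
Ledgers and Single Decisions in the $\boldsymbol{5f{+}1}$ Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Snare{} protocol answers a fork among $n=5f{+}1$ players by excluding the equivocators and letting the others agree. Its analysis stops at coalitions of about $11n/15$, a variant reaches $4n/5$, and repeating the exclusion is left open. We bound what any recovery method can achieve, by counting how often a correct player must take back an output. We assume partial synchrony with a common clock, ideal signatures, and a known bound $C\leq n{-}2$ on a coalition that behaves arbitrarily.

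Consider a deterministic ledger that must make progress against $f$ faults, and against $C$ faults after any rollback. For $C\leq 4f$ the optimal worst-case number of rollbacks is exactly $\lfloor\log_2 a\rfloor$, where $a$ is the number of branches that the coalition can create in one fork. For $C>4f$ no finite bound exists. Both ceilings of \Snare{} are therefore exact for such ledgers: $11n/15$ for one rollback, and $4n/5$ for finitely many.

A single decision has no such ceiling, even without a default value. With $H=n{-}C$ correct players, a deterministic protocol brings them to one value after at most $20(f/H)^2$ revocations each. This is a constant for every fixed coalition fraction below $100\%$. For $H\leq f$ and an unlimited supply of values, $\Omega(f/H)$ revocations are necessary. That bound is tight if the protocol has public randomness, the coalition is static, and a fixed error probability below $1/3$ is allowed. For deterministic protocols a quadratic gap remains.
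\end{abstract}

\section{Introduction}\label{sec:intro}

The \Snare{} protocol of Ranchal-Pedrosa and Marsh~\cite{SNARE} adapts \Trap{}~\cite{TRAP} to $n=5f{+}1$ players and quorums of size $4f{+}1$. Two conflicting quorums expose $3f{+}1$ players. The $2f$ players who remain then run a \emph{winner consensus}, which works for coalitions of size $C\leq\lfloor(11f{+}2)/3\rfloor$, about $73\%$. The authors identify this step as their bottleneck and sketch a variant for $C\leq 4f$. For greater tolerance they suggest excluding players over and over, and they leave the analysis of this idea to future work.

We carry out that analysis, with lower bounds that hold whatever the method of recovery. We make no assumption on utilities, so the question is what can be guaranteed when deposits have failed to deter an attack. A coalition of $3f{+}1$ can then cause a fork, and some correct player has to take back an output. Each such event is an opportunity to double-spend against that player. We ask how many times it can happen to the same player.

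The difficulty is that coalition members who are not yet exposed can fall silent. To survive this, a recovering protocol must lower its quorum to $H=n{-}C$. A lower quorum makes the next fork easier, and makes it expose fewer players. How this race ends depends on the task.

For a \emph{ledger}, which keeps accepting transactions, the race can be solved exactly. Suppose the coalition can create $a$ branches in the first fork. Each exclusion halves this number, and nothing does better, so the optimal number of rollbacks is $\lfloor\log_2 a\rfloor$. Beyond $C=4f$, two disjoint quorums fit among the remaining players. Forks then expose nobody, and they can go on forever.

One might expect the same ceiling for a \emph{single decision}, such as choosing the canonical branch. We show that there is none. The idea is to cut each vote into small pieces, one for each part of the interval $[0,1)$. A player may support different values on different parts, so correct players are never stuck with the wrong value. The pieces shrink over time, and as a result all the support a player gives adds up to at most $5/4$ votes. Only a few values can gather a full quorum of support unless many more players are exposed.

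\subsection{Contributions}

All results are for the model of Section~\ref{sec:model}, where $H=n{-}C\geq 2$ is known and $n\geq 3f{+}1$. (1)~For $H>f$, we prove that deterministic ledgers that stay live after a rollback need exactly $\lfloor\log_2(H/(H{-}f))\rfloor$ rollbacks in the worst case (Theorems~\ref{thm:ledger-upper} and~\ref{thm:ledger-lower}). (2)~For $H\leq f$, we prove that such ledgers admit no finite bound (Theorem~\ref{thm:ledger-inf}). (3)~For a single decision and every $H\geq 2$, we give a deterministic protocol with at most $20(f/H)^2$ revocations (Theorem~\ref{thm:climb}). (4)~For $H\leq f$, with unlimited values and no default, we prove that $\Omega(f/H)$ revocations are necessary (Theorem~\ref{thm:one-lower}). For $n=5f{+}1$, a static coalition and any fixed error probability in $(0,1/3)$, sampling matches this bound (Theorem~\ref{thm:sample}).

We count rollbacks and do not bound their depth. We do not close the gap between (3) and (4) for deterministic protocols.

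\section{Related Work}\label{sec:related}

\paragraph{Rational consensus.}
\Trap{}~\cite{TRAP} and \Snare{}~\cite{SNARE} pay coalition members to reveal a fork before it is final. Srivastava and Gujar~\cite{SG24} show that \Trap{} also has an equilibrium with disagreement, which is one reason to study what happens after a fork. We use none of the game-theoretic results of these papers.

\paragraph{Accountability and recovery.}
Accountable consensus~\cite{Polygraph} turns a fork into proofs of fraud. ZLB~\cite{ZLB} uses them to exclude and replace players repeatedly, and converges with fewer than $5n/9$ deceitful players under a further bound on benign faults. Basilic~\cite{Basilic} lowers its voting threshold for each exposed player, a device that we borrow. Gong et al.~\cite{Gong25} repair a ledger after excessive faults under a weakened liveness condition. Orcaella~\cite{Orcaella} determines which client confirmations survive a restart, for coalitions too small to fork the finalization round.

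The closest work is by Lewis-Pye and Roughgarden~\cite{LPR}, who count consistency violations. They assume a bound on message delays around an attack, and show that the depth of a rollback cannot be bounded without one. For $n=3f{+}1$ they obtain one violation below $5n/9$ and two below $2n/3$, with matching lower bounds in their setting. After exactly one violation they guarantee liveness only below $5n/9$, and their positive results end at $2n/3$, that is, at $n{-}f$. We assume no such delay bound, require progress against the whole coalition after any rollback, and go past $n{-}f$ for single decisions.

\paragraph{Agreement without quorum intersection.}
Outputs that may change finitely often appear in stabilizing consensus~\cite{AFJ06}. For crash faults, the $\mathit{Alpha}_k$ object~\cite{RT06,BT10} limits the number of decided values by moving each value through positions that become finer in later rounds. Our fractional votes take this idea from that work. We add a budget argument and a pairwise fraud rule, which make it work against a Byzantine supermajority. Our ledger uses the voting rules of Casper~\cite{Casper}. Sampling a committee with one correct member is standard~\cite{CPS20}.

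\section{Model}\label{sec:model}

There are $n\geq 3f{+}1$ players $p_1,\ldots,p_n$, where $f\geq1$. The main case is $n=5f{+}1$. At most $C$ players are faulty, and they behave arbitrarily. The protocol knows $C$, with $f\leq C\leq n{-}2$, and we put
\[
H=n-C.
\]

Time proceeds in rounds on a common clock, under partial synchrony~\cite{DLS88}. A message sent in round $\tau$ between correct players arrives by the start of round $\max(\tau,\mathrm{GST})+1$, where GST is unknown. A player receives finitely many messages per round. Channels are authenticated and signatures are ideal.

The environment issues \emph{values}, which stand for transactions or blocks. It has an unlimited supply and may give any of them to faulty players. Values cannot be forged, so a player can output only values that it has received. In particular, there is no default value known in advance. Protocols are deterministic unless stated otherwise.

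\subsection{Ledgers}

Each player keeps a \emph{log}, a finite sequence of values that is initially empty. Two logs are \emph{compatible} if one is a prefix of the other. A player \emph{rolls back} when it replaces its log by one that does not extend it.

\begin{definition}[Recovering ledger]\label{def:ledger}
A protocol is a recovering ledger if every execution satisfies the following.
\begin{enumerate}[label=(\roman*),leftmargin=1.8em]
\item Convergence: from some round on, the logs of correct players are pairwise compatible.
\item Progress: if at most $f$ players are faulty, or if some correct player rolls back, then each value given to a correct player is in every correct log from some round on.
\end{enumerate}
\end{definition}

Let $\Rled(C)$ be the least $R$ such that, in some recovering ledger, no correct player ever rolls back more than $R$ times. It is $\infty$ if there is no such $R$.

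\subsection{Single decisions}

Each correct player is given an input value and keeps a \emph{decision}, initially $\bot$. It may set its decision to a value, and never returns to $\bot$. A change from one value to another is a \emph{revocation}.

\begin{definition}[Revocable agreement]\label{def:one}
A protocol solves revocable agreement if every execution satisfies the following. If at most $f$ players are faulty, or if some correct player decides, then there is a value that all correct players hold from some round on.
\end{definition}

Let $\Rone(C)$ be the least achievable worst-case number of revocations by a correct player.

A randomized protocol may use private coins and a public random string. The coalition is then \emph{static}: it is fixed before the string is drawn, and sees the string afterwards. The protocol has \emph{error} $\epsilon$ if, against every such adversary, Definition~\ref{def:one} fails with probability at most $\epsilon$. We write $\Rone^\epsilon(C)$ for the optimum over these protocols.

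\section{The Protocols}\label{sec:protocols}

\subsection{Exposure and certification}

Players sign \emph{statements}, and each protocol declares certain pairs of statements to be \emph{conflicting}. A correct player never signs a statement that conflicts with one it has signed before. In every round it sends to all players each value and signed statement that it has newly received or produced.

A player $q$ is \emph{exposed} at $p$ if $p$ holds two conflicting statements signed by $q$. We write $u$ for the number of players not exposed at $p$. It never increases, and $u\geq H$.

A statement is \emph{$o$-certified} at $p$ if, for all but at most $o$ players $q$, either $q$ is exposed at $p$ or $p$ holds the signature of $q$ on the statement. Thus a proof of fraud counts as a signature on everything, and players need not agree on whom to exclude.

\begin{lemma}[Certification]\label{lem:cert}
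The following hold at a correct player $p$.
\begin{enumerate}[label=(\roman*),leftmargin=1.8em]
\item If two conflicting statements are $o$-certified, then $u\leq 2o$.
\item An $o$-certified statement has at least $u-o$ unexposed signers.
\item Suppose that $u\leq H+o$, or that at most $o$ players are faulty. Then a statement is $o$-certified once $p$ holds the signatures of all correct players on it.
\item What is exposed or $o$-certified at $p$ in round $\tau$ is so at every correct player from round $\max(\tau,\mathrm{GST})+1$ on. From some round on, all correct players have the same fixed exposed set.
\end{enumerate}
\end{lemma}
\begin{proof}
(i)~All but at most $2o$ players are exposed or have signed both statements, and signing both exposes a player. (ii)~At most $o$ of the $u$ unexposed players lack a signature. (iii)~Only unexposed faulty players can lack a signature, and in both cases there are at most $o$ of them. (iv)~Both notions are monotone in the signed statements held, and these are forwarded. An exposed set grows at most $n$ times.
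\end{proof}

\subsection{Protocol specification}

\paragraph{The ledger (Algorithm~\ref{alg:ledger}).}
Let $H>f$, and define
\begin{equation}\label{eq:o}
g=H-f,\qquad o_\ell=H-2^\ell g\quad(\ell\geq0).
\end{equation}
The sequence $o_\ell$ decreases, and
\begin{equation}\label{eq:rec}
o_0=f,\qquad 2o_\ell=H+o_{\ell+1}.
\end{equation}
The \emph{level} of a player is the largest $\ell\geq1$ with $u\leq H+o_\ell$, or $0$ if there is none.

Each level has its own tree of \emph{blocks}, whose root has view $0$. Any other block $B$ consists of its level, a parent $\parent(B)$ of that level, an integer $\view(B)>\view(\parent(B))$, and a sequence of values. The log of $B$ is the concatenation of these sequences from the root to $B$. Blocks are the statements of this protocol. Two distinct blocks $B,D$ of one level, with $\view(B)\leq\view(D)$, conflict if
\begin{enumerate}[label=(B\arabic*),leftmargin=2.6em]
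\item $\view(B)=\view(D)$, or
\item $\view(\parent(D))<\view(\parent(B))$.
\end{enumerate}
A block of level $\ell$ is \emph{accepted} if it and all its ancestors, apart from the root, are $o_\ell$-certified. The root is always accepted. A non-root block $B$ is \emph{final} if it has an accepted child of view $\view(B)+1$. The leader of view $e$ is $p_{1+(\lfloor e/2\rfloor\bmod n)}$, so each leader serves for two consecutive views.

\begin{algorithm}[t]
\caption{Ledger, one round of player $p$}
\label{alg:ledger}
\small
\begin{algorithmic}[1]
\State $\ell\gets$ the level of $p$
\If{some block of level $\ell$ is final}
  \State adopt the log of such a block of highest view
\EndIf
\If{the round is $2e$ and $p$ leads view $e$}
  \State $B'\gets$ an accepted level-$\ell$ block of highest view ${<}\,e$
  \State \textbf{propose} a child of $B'$ of view $e$ that contains all known values missing from the log of $B'$
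\EndIf
\If{the round is $2e{+}1$}
  \State $B\gets$ the first proposal from the leader of view $e$ with level $\ell$, view $e$ and an accepted parent
  \State \textbf{sign} $B$, if it exists and causes no conflict
\EndIf
\end{algorithmic}
\end{algorithm}

\paragraph{The first decision.}
For a single decision, and any $H\geq2$, players run Algorithm~\ref{alg:ledger} on their inputs with the level fixed at $0$ and $o_0=f$. A \emph{branch} is the first value in the log of a final block. A player decides the first branch that it learns. Once it knows two different branches it is \emph{recovering}, and it also runs one of the next two procedures.

\paragraph{Fractional votes (Algorithm~\ref{alg:climb}).}
Let $w=\lceil H/2\rceil$. The \emph{stage} of a recovering player is $j=\lceil(u-H)/w\rceil$, so that
\begin{equation}\label{eq:stage}
u\leq H+jw,\qquad u-jw\geq H-w+1>H/2.
\end{equation}
For $e\geq1$ let
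\begin{equation}\label{eq:delta}
\delta_e=\frac{1}{4e(e+1)},\qquad\text{so that}\quad\sum_{e\geq1}\delta_e=\frac14.
\end{equation}
The rounds are divided into consecutive \emph{epochs}. Epoch $e$ has $1+1/\delta_e$ rounds, and its leader is $p_{1+(e\bmod n)}$.

The statements are \emph{steps} $(j,e,v,x)$, where $v$ is a value and $x\in[0,1)$ is rational. Such a step has \emph{length} $\delta_e$, and supports $v$ on the interval $[x,x+\delta_e)$. Two distinct steps $(j,e,v,x)$ and $(j,e',v',x')$ of one stage, with $e\leq e'$, conflict if
\begin{enumerate}[label=(S\arabic*),leftmargin=2.6em]
\item $e=e'$ and $|x-x'|<\delta_e$, or
\item $e<e'$ and $x'<x$.
\end{enumerate}
A \emph{$j$-climb} for a branch $v$ is a sequence of $jw$-certified steps of stage $j$ and value $v$, in which the first interval starts at $0$ and each later one starts where the previous one ends. Its \emph{height} is its total length, and the empty climb has height $0$. A branch is \emph{$j$-complete} if it has a $j$-climb of height at least $1$.

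\begin{algorithm}[t]
\caption{Fractional votes, one round of a recovering player $p$ in epoch $e$}
\label{alg:climb}
\small
\begin{algorithmic}[1]
\State $j\gets$ the stage of $p$
\If{some branch is $j$-complete}
  \State \textbf{decide} the least such branch, in a fixed total order
\EndIf
\If{this is round $1$ of the epoch and $p$ leads it}
  \State take a highest $j$-climb, say for $v$ and of height $x$
  \State \textbf{propose} $(j,v,x)$
\EndIf
\If{this is round $i{+}2$ of the epoch, where $i\geq0$, and the leader's first proposal in it has the form $(j,v,x)$}
  \State $y\gets x+i\delta_e$
  \If{$y<1$ and $v$ has a $j$-climb of height $y$}
    \State \textbf{sign} $(j,e,v,y)$, if this causes no conflict
  \EndIf
\EndIf
\end{algorithmic}
\end{algorithm}

\paragraph{Sampling.}
The public string gives a list of $s=\lceil(n/H)\ln(1/\epsilon)\rceil$ independent, uniformly random players. A listed player signs one \emph{nomination} of a branch when it starts recovering. Different nominations conflict. A listed player is \emph{eligible} at $p$ if it is unexposed and $p$ holds its nomination of a branch known to $p$. A recovering player holds the value nominated by the first eligible player. If there is none, it keeps its decision.

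\section{Ledgers}\label{sec:ledgers}

For $H>f$, put
\[
r=\left\lfloor\log_2\frac{H}{H-f}\right\rfloor .
\]
By~\eqref{eq:o}, $r$ is the largest $\ell$ with $o_\ell\geq0$. We show that $r$ rollbacks suffice, that they are necessary, and that no number suffices when $H\leq f$.

\subsection{One rollback per level}

The first lemma is the accountable safety argument of Casper~\cite{Casper}, applied to our notion of certification.

\begin{lemma}[One chain]\label{lem:chain}
If $u>2o_\ell$ at a correct player, then its final blocks of level $\ell$ lie on one chain.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cert}(i), no two accepted non-root blocks of level $\ell$ conflict. Let $B$ be final with view $e\geq1$, and let $B^+$ be its accepted child of view $e{+}1$. It suffices to show that every accepted block of view at least $e$ equals $B$ or descends from it.

Let $D$ be a counterexample of least view. If $\view(D)\in\{e,e{+}1\}$, then $D$ conflicts with $B$ or $B^+$ by~(B1). So $\view(D)>e{+}1$. The parent of $D$ is accepted, and is neither $B$ nor a descendant of $B$. By minimality its view is less than $e=\view(\parent(B^+))$. Hence $D$ conflicts with $B^+$ by~(B2).
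\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
Suppose that from some round on all correct players run level $\ell$, with $u>2o_\ell$ and with the hypothesis of Lemma~\ref{lem:cert}(iii) for $o=o_\ell$. Then all of them obtain a final block of level $\ell$, and each value given to a correct player is in every correct log from some round on.
\end{lemma}
\begin{proof}
Take an even view $e$ with a correct leader, starting after GST and after the hypotheses have begun to hold. The leader proposes a block $B$ in round $2e$.

Consider a block of level $\ell$ that a correct player signed earlier. Its view is less than $e$, and its parent was accepted at the signer. By Lemma~\ref{lem:cert}(iv), that parent is accepted at the leader in round $2e$, so its view is at most $\view(\parent(B))$. Hence $B$ conflicts with no such block. In round $2e{+}1$ the parent of $B$ is accepted at every correct player, and they all sign $B$. By Lemma~\ref{lem:cert}(iii), $B$ is accepted at all of them in round $2e{+}2$.

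By Lemma~\ref{lem:cert}(i), no other block of level $\ell$ and view $e$ is accepted. The same leader therefore proposes a child of $B$ in view $e{+}1$, which is accepted by the same argument. Thus $B$ is final. Its log contains every value that the leader knew in round $2e$, and all later logs extend it by Lemma~\ref{lem:chain}. Since $e$ can be arbitrarily large, the claim follows.
\end{proof}

\begin{theorem}[Ledger upper bound]\label{thm:ledger-upper}
For $H>f$, Algorithm~\ref{alg:ledger} is a recovering ledger in which a correct player rolls back at most $r$ times. No correct player rolls back if fewer than $n-2f$ players are faulty.
\end{theorem}
\begin{proof}
Levels never decrease, and they are at most $r$ because $u\geq H$. A player at level $\ell$ has $u>H+o_{\ell+1}=2o_\ell$ by~\eqref{eq:rec}. By Lemma~\ref{lem:chain}, each log that it adopts at this level extends the previous one adopted at this level. So it never rolls back at level $0$, and does so at most once at each of the levels $1,\ldots,r$. Leaving level $0$ requires $u\leq 2f$, hence at least $n-2f$ faulty players.

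By Lemma~\ref{lem:cert}(iv), all correct players end at a common level $\ell$. If some correct player rolls back, then $\ell\geq1$. If $\ell\geq1$, then $u\leq H+o_\ell$ and Lemma~\ref{lem:growth} applies. It also applies if $\ell=0$ and at most $f=o_0$ players are faulty. This proves progress.

For convergence, every correct log is eventually empty or the log of a final block of level $\ell$. This is immediate for $\ell=0$, and follows from Lemma~\ref{lem:growth} otherwise. Any two such blocks eventually become final at one correct player of level $\ell$. Their logs are therefore compatible by Lemma~\ref{lem:chain}.
\end{proof}

\subsection{Impossibility of fewer rollbacks}

Fix any recovering ledger. A \emph{prefix} is a finite execution in which GST has not yet occurred. A player is \emph{clean} in a prefix if it has followed the protocol throughout.

Let $Q$ be a set of at least $H$ clean players. In a \emph{solo continuation} of $Q$, the players of $Q$ are the correct ones, GST occurs at once, and no further message from the others arrives. This is a legal execution, because at most $C$ players are outside $Q$. We use the partition argument of~\cite{DLS88} in the following form.

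\begin{lemma}[Split]\label{lem:split}
Let $A,B,X$ be disjoint sets of clean players in a prefix, with $A,B$ nonempty. Suppose that $A\cup X$ and $B\cup X$ each have at least $n{-}f$ players, or that each has at least $H$ players and contains two with incompatible logs. Then the prefix has an extension in which:
\begin{enumerate}[label=(\roman*),leftmargin=1.8em]
\item all players of $A\cup B$ are clean;
\item every log in $A$ is incompatible with every log in $B$;
\item of any two players that are both in $A$ or both in $B$ and had incompatible logs, at least one has rolled back during the extension.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the solo continuation of $A\cup X$ in which a new value $v_A$ is given to a player of $A$. Incompatible logs stay incompatible when they are extended. So convergence forces a rollback in each pair of these players whose logs were incompatible. Under either hypothesis, progress applies. From some round on, these rollbacks have happened and all logs in $A$ contain $v_A$. Do the same for $B\cup X$, with a different new value $v_B$.

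Now let each player of $X$ run two copies of itself from its current state. One copy exchanges messages with $A$ and the first copies, as in the first continuation. The other does so with $B$ and the second copies, as in the second. Messages between $A$ and $B$ are delayed. The players of $A$ and $B$ follow the protocol and see exactly what they saw in their solo continuations. Stop at a round that is late enough for both. Logs in $A$ then contain $v_A$ but not $v_B$, and logs in $B$ contain $v_B$ but not $v_A$.
\end{proof}

The attack is a knockout tournament in which the players who roll back advance.

\begin{theorem}[Ledger lower bound]\label{thm:ledger-lower}
For $H>f$, every recovering ledger has an execution in which a correct player rolls back at least $r$ times.
\end{theorem}
\begin{proof}
Assume $r\geq1$. Since $2^rg\leq H$ and $g\geq1$,
\begin{equation}\label{eq:room}
o_\ell\geq H/2\geq 2^{r-1}\qquad(0\leq\ell\leq r-1).
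\end{equation}
An \emph{$\ell$-pair} consists of two clean players with incompatible logs, each of which has rolled back at least $\ell$ times. We show, for $0\leq\ell\leq r{-}1$, that some prefix has a set $W$ of $2o_\ell$ clean players containing $2^{r-1-\ell}$ disjoint $\ell$-pairs.

For $\ell=0$, apply Lemma~\ref{lem:split} to the empty prefix with $|A|=|B|=f$ and $|X|=n-2f$. Matching $A$ with $B$ gives $f=o_0\geq2^{r-1}$ disjoint $0$-pairs in $W=A\cup B$.

Let $1\leq\ell\leq r{-}1$, and take the prefix for $\ell{-}1$. By~\eqref{eq:rec}, $|W|=H+o_\ell$. Partition $W$ into $A,B,X$ with
\[
|A|=|B|=o_\ell,\qquad |X|=H-o_\ell,
\]
so that $A$ and $B$ each contain half of the $2^{r-\ell}$ pairs. Each half has $2^{r-\ell}$ players, so there is room by~\eqref{eq:room}. Both $A\cup X$ and $B\cup X$ have $H$ players and contain a pair, so Lemma~\ref{lem:split} applies. Afterwards, each pair has a member that has rolled back at least $\ell$ times. Matching these members across $A$ and $B$ gives $2^{r-1-\ell}$ disjoint $\ell$-pairs in the clean set $A\cup B$ of size $2o_\ell$.

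At $\ell=r{-}1$ we have an $(r{-}1)$-pair in a clean set $W$ of size $2o_{r-1}\geq H$. In a solo continuation of $W$, convergence makes one member of the pair roll back once more.
\end{proof}

\subsection{The ledger ceiling}

\begin{theorem}[No bound beyond the ceiling]\label{thm:ledger-inf}
If $2\leq H\leq f$, then $\Rled(C)=\infty$. The rollbacks can be forced in executions with only $n-2f$ faulty players.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:split} to the empty prefix as above. This gives clean sets $A,B$ of size $f\geq2$, with every log in $A$ incompatible with every log in $B$. Exchange one player between the sets. Each set now contains two incompatible logs and has $f\geq H$ players. Lemma~\ref{lem:split} with $X=\emptyset$ causes two rollbacks and restores the situation, with the same $2f$ players clean. After $fR$ repetitions, one of them has rolled back at least $R$ times. Finish with a solo continuation of $A\cup B$.
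\end{proof}

\section{Single Decisions}\label{sec:single}

\begin{lemma}[First decision]\label{lem:first}
A recovering correct player has $u\leq 2f$. In every execution, either all correct players eventually start recovering, or none does. In the latter case Definition~\ref{def:one} holds with no revocation.
\end{lemma}
\begin{proof}
Two different branches come from final blocks that are not on one chain. So $u\leq 2o_0=2f$ by Lemma~\ref{lem:chain}, whose proof does not use $H>f$. By Lemma~\ref{lem:cert}(iv), a branch known to one correct player becomes known to all. Hence all of them start recovering if one does. If none does, they learn at most one branch in total, and all decide it if any of them does.

Finally, suppose at most $f$ players are faulty. Then $u\geq n-f>2f$, and Lemma~\ref{lem:growth}, which also does not use $H>f$, produces a branch.
\end{proof}

In particular, there is no revocation when fewer than $n-2f$ players are faulty. It remains to treat executions in which all correct players start recovering.

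\subsection{Deterministic recovery from any coalition}

Rule (S2) allows a player to start again from the beginning of its last step, with any value. This is needed for liveness, since the player may never learn whether that step was certified. The next lemma shows that all these repetitions together cost little.

\begin{lemma}[Budget]\label{lem:budget}
A finite set of steps of one stage, no two of which conflict, has total length at most $5/4$.
\end{lemma}
\begin{proof}
For each epoch $e$ that occurs in the set, let $\alpha_e$ and $\beta_e$ be the smallest and largest starting points of its steps. By~(S1), these steps start at least $\delta_e$ apart. Their total length is therefore at most $\beta_e-\alpha_e+\delta_e$. By~(S2), $\beta_e\leq\alpha_{e'}$ whenever $e<e'$. So the intervals $[\alpha_e,\beta_e]\subseteq[0,1)$ have disjoint interiors, and their lengths add up to at most $1$. Now add~\eqref{eq:delta}.
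\end{proof}

\begin{lemma}[Few complete branches]\label{lem:few}
At a recovering correct player in stage $j$, at most $5f/H$ branches are $j$-complete.
\end{lemma}
\begin{proof}
Suppose that $M$ branches are $j$-complete, and fix a climb of height at least $1$ for each. Steps with different values are distinct, so the steps of these climbs have total length at least $M$.

Consider all pairs consisting of one of these steps and an unexposed player whose signature on it is held. Let $\Sigma$ be the sum of the step lengths over these pairs. By Lemma~\ref{lem:cert}(ii) and~\eqref{eq:stage}, each step has more than $H/2$ such signers. The steps held for an unexposed player do not conflict, so by Lemma~\ref{lem:budget} that player contributes at most $5/4$. Therefore
\[
\frac{MH}{2}\leq\Sigma\leq\frac54\,u\leq\frac{5f}{2}.\qedhere
\]
\end{proof}

\begin{lemma}[Some branch completes]\label{lem:complete}
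If all correct players are recovering and stay in stage $j$ from some round on, then some branch becomes $j$-complete at all of them.
\end{lemma}
\begin{proof}
Take an epoch $e$ with a correct leader that starts after that round and after GST. The leader knows a branch, so it proposes some $(j,v,x)$. If $x\geq1$, we are done by Lemma~\ref{lem:cert}(iv). Assume $x<1$.

Suppose a correct player signed a step $(j,e',v',x')$ with $e'<e$. It then held a $j$-climb of height $x'$. By Lemma~\ref{lem:cert}(iv), the leader holds that climb when it proposes, so $x'\leq x$. Hence the steps $(j,e,v,x+i\delta_e)$, $i\geq0$, conflict neither with earlier steps of correct players nor with each other.

We claim that every correct player holds a $j$-climb for $v$ of height $x+i\delta_e$ at $i{+}1$ rounds after the proposal, up to the first $i$ for which this height is at least $1$. For $i=0$ this follows from Lemma~\ref{lem:cert}(iv). If it holds for $i$ and the height is below $1$, then $i<1/\delta_e$. So round $i{+}2$ belongs to the epoch, and all correct players sign the next step in it. That step is $jw$-certified one round later, by~\eqref{eq:stage} and Lemma~\ref{lem:cert}(iii). This proves the claim, and $v$ becomes $j$-complete.
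\end{proof}

\begin{theorem}[No ceiling]\label{thm:climb}
For every $H\geq2$, fractional votes solve revocable agreement deterministically, and
\[
\Rone(C)\leq 20\,(f/H)^2 .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:first}, we may assume that all correct players start recovering, so $H\leq u\leq2f$. The stage of a player never increases, and lies between $0$ and $\lceil(2f-H)/w\rceil$. The number of stages is thus at most
\[
\frac{2f-H}{H/2}+2=\frac{4f}{H}.
\]
Within a stage, the player changes its decision only to the least element of a growing set. By Lemma~\ref{lem:few}, this happens at most $5f/H$ times. Multiplying gives the bound.

By Lemma~\ref{lem:cert}(iv), all correct players end in a common stage $j$, and a branch that is $j$-complete at one of them becomes so at all. These branches form a finite set by Lemma~\ref{lem:few}, and a nonempty one by Lemma~\ref{lem:complete}. All correct players eventually hold its least element forever.
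\end{proof}

\subsection{Randomized recovery}

\begin{theorem}[Sampling]\label{thm:sample}
For $H\geq2$, $0<\epsilon<1$ and a static coalition,
\[
\Rone^\epsilon(C)\leq 2\left\lceil\frac nH\ln\frac1\epsilon\right\rceil .
\]
\end{theorem}
\begin{proof}
At a correct player, each listed player becomes eligible at most once and ceases to be eligible at most once. While it is eligible, its nomination is fixed. The set of eligible players starts empty and changes at most $2s$ times, so there are at most $2s$ revocations.

The list contains no correct player with probability at most $(1-H/n)^s\leq\epsilon$. Suppose it contains one, and that all correct players start recovering. That player eventually is eligible at every correct player forever. By forwarding, the eligible sets and their nominations eventually coincide, and so do the decisions. The remaining case is covered by Lemma~\ref{lem:first}.
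\end{proof}

\subsection{Impossibility of fewer revocations}

Above the ledger ceiling, exclusion cannot converge geometrically. We let a group of correct players meet a sequence of other groups, each with a history that mirrors its own. Each meeting uses only about $H/2$ new identities, and by symmetry the first group must give way in half of them.

\begin{theorem}[Single-decision lower bound]\label{thm:one-lower}
Let $H\geq2$ and $m=\lfloor f/\lceil H/2\rceil\rfloor$. For $0\leq\epsilon<1/3$,
\[
\Rone^\epsilon(C)\geq(1-3\epsilon)\,\frac m2 .
\]
In particular, $\Rone(C)\geq m/2$.
\end{theorem}
\begin{proof}
Assume $m\geq1$. Fix a protocol with error $\epsilon$, and let $\epsilon'>\epsilon$. Choose $m{+}1$ disjoint groups of $w=\lceil H/2\rceil$ players, and a representative in each. They fit because $(m{+}1)w\leq 2f$. Let $Z$ be the set of the other players.

\emph{The experiments.}
For distinct groups $G,F_1,\ldots,F_l$ and a list of $2^l$ distinct values, we define an experiment $E(G;F_1,\ldots,F_l)$ that lasts until a round $\tau_l$, chosen below. It may contain several copies of a player. Every copy follows the protocol, with the same public string and its own private coins.

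For $l=0$, there is one copy of each player in $Z\cup G$. All have the single listed value as input, and all their messages to one another arrive on time.

For $l\geq1$, run $E(G;F_1,\ldots,F_{l-1})$ on the first half of the list and $E(F_l;F_1,\ldots,F_{l-1})$ on the second half. They run side by side until round $\tau_{l-1}$, with no messages between them. Then all copies stop except those of $G$ and $F_l$. These receive all pending messages from one another and continue with timely delivery until round $\tau_l$.

\emph{The experiments are legal.}
By induction, only players of $Z,G,F_1,\ldots,F_l$ have copies, and each player of $G$ has exactly one. For $l\geq1$, the same is true of $F_l$. So for $l\geq1$ the experiment is the beginning of an execution with correct set $G\cup F_l$, of size $2w\geq H$, and with $\mathrm{GST}=\tau_{l-1}$. The coalition runs all other copies. For $l=0$ the correct set is $Z\cup G$, and only $mw\leq f$ players are faulty. In both cases the coalition is static.

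There are finitely many choices of groups and of lists from a fixed set of $2^m$ values. We can therefore choose $\tau_0<\cdots<\tau_m$ in turn so that, for every choice, each of the following fails with probability at most $\epsilon'$:
\begin{itemize}[leftmargin=1.2em]
\item for $l=0$, the representative of $G$ has decided by round $\tau_0$;
\item for $l\geq1$, the representatives of $G$ and $F_l$ have the same decision, possibly $\bot$, in round $\tau_l$.
\end{itemize}

\emph{Counting revocations.}
Let $l\geq1$. With probability at least $1-3\epsilon'$, both representatives have decided by round $\tau_0$ and agree in round $\tau_l$. In round $\tau_{l-1}$ they hold values from different halves of the list, since neither has received any other value. So at least one of them revokes in $(\tau_{l-1},\tau_l]$.

Now order the groups uniformly at random as $G,F_1,\ldots,F_m$, order the $2^m$ values independently and uniformly, and run $E(G;F_1,\ldots,F_m)$. Until round $\tau_l$, the group $G$ takes part in $E(G;F_1,\ldots,F_l)$ on the first $2^l$ values. Exchanging $G$ with $F_l$, together with the two halves of those values, leaves this experiment unchanged. It also preserves the distribution of the orderings. Hence the representative of $G$ revokes in $(\tau_{l-1},\tau_l]$ with probability at least $(1-3\epsilon')/2$.

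Summing over $l$, this correct player revokes at least $(1-3\epsilon')m/2$ times in expectation. Some fixed ordering achieves this expectation. Let $\epsilon'$ tend to $\epsilon$.
\end{proof}

\begin{remark}\label{rem:faults}
The lower bounds use only two kinds of faulty behavior. Some players run several copies of the protocol and later leave, and at most $f$ others fall silent. This corresponds to the setting of \Snare{}, where at most $f$ players are Byzantine and colluders may stop participating once they expect to be caught.
\end{remark}

\section{Summary of Regimes}\label{sec:summary}

With quorum $n{-}f$, the smallest coalition that can create $a$ branches in one finalization round is~\cite{ZLB,SNARE}
\[
\Cfin(a)=\left\lceil\frac{a(n-f)-n}{a-1}\right\rceil .
\]
The inequality $C\geq\Cfin(a)$ is equivalent to $a(H-f)\leq H$. For $H>f$, the largest number of branches is thus $a(C)=\lfloor H/(H-f)\rfloor$.

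\begin{theorem}[Main]\label{thm:main}
Let $n=5f{+}1$, $f\leq C\leq n{-}2$ and $H=n-C$.
\begin{enumerate}[label=(\roman*),leftmargin=1.8em]
\item If $C\leq4f$, then $\Rled(C)=\lfloor\log_2a(C)\rfloor$.
\item If $C>4f$, then $\Rled(C)=\infty$.
\item For every $C$,
\[
\frac12\left\lfloor\frac{f}{\lceil H/2\rceil}\right\rfloor\leq\Rone(C)\leq20\left(\frac fH\right)^2 .
\]
\item If $C>4f$, then $\Rone^\epsilon(C)=\Theta(f/H)$ for each fixed $\epsilon\in(0,1/3)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The condition $C\leq4f$ means $H>f$. Part~(i) combines Theorems~\ref{thm:ledger-upper} and~\ref{thm:ledger-lower}, using $\lfloor\log_2y\rfloor=\lfloor\log_2\lfloor y\rfloor\rfloor$ for $y\geq1$. Part~(ii) is Theorem~\ref{thm:ledger-inf}. Part~(iii) combines Theorems~\ref{thm:climb} and~\ref{thm:one-lower}. Part~(iv) combines Theorems~\ref{thm:sample} and~\ref{thm:one-lower}, using $n\leq6f$ and $m\geq\lfloor f/H\rfloor\geq f/(2H)$.
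\end{proof}

So for $r\geq1$ the smallest coalition bound that makes $r$ rollbacks unavoidable is $\Cfin(2^r)$, provided this is at most $n{-}2$. Table~\ref{tab:regimes} lists the ledger regimes. For a single decision, a coalition of $(1-\eta)n$ players causes fewer than $1/\eta^2$ revocations per correct player, however large $n$ is.

\begin{table}[t]
\centering
\caption{Optimal number of ledger rollbacks for $n=5f{+}1$. The last column is the upper end of each regime as $f\to\infty$.}
\label{tab:regimes}
\small
\begin{tabular}{@{}cccc@{}}
\toprule
$\Rled$ & $a(C)$ & $C$ for $n{=}101$ & $C/n$ \\
\midrule
$0$ & $1$ & $20$--$60$ & $3/5$ \\
$1$ & $2$--$3$ & $61$--$74$ & $11/15$ \\
$2$ & $4$--$7$ & $75$--$78$ & $27/35$ \\
$3$ & $8$--$15$ & $79$ & $59/75$ \\
$4$ & $16$--$31$ & $80$ & $123/155$ \\
$\infty$ & -- & $81$--$99$ & $1$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Impact on Prior Work}\label{sec:impact}

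\paragraph{\Snare{}~\cite{SNARE}.}
Its authors note that their winner consensus fails at the coalition size where four branches become possible. Indeed, $\lfloor(11f{+}2)/3\rfloor=\Cfin(4)-1$. Theorem~\ref{thm:main}(i) shows that the same threshold binds every recovering ledger: a second rollback is unavoidable from $\Cfin(2^2)$ on. Their other ceiling, $C\leq4f$, is exactly the range in which iterated exclusion can give such a ledger a finite bound. Neither threshold prevents the choice of one canonical branch with boundedly many revocations.

\paragraph{The $3f{+}1$ model.}
Here the ledger regimes end at the fractions $1/3,\,5/9,\,13/21,\ldots$, which tend to $2/3$. The bound $5/9$ of ZLB~\cite{ZLB} and of~\cite{LPR} is the second term. Two violations suffice below $2/3$ in~\cite{LPR}. Under Definition~\ref{def:ledger}, a coalition bound of $2f$ requires $\lfloor\log_2(f{+}1)\rfloor$ rollbacks.

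\section{Discussion}\label{sec:discussion}

\paragraph{Promising too much.}
Theorem~\ref{thm:ledger-inf} needs only $3f{+}1$ actual faults when $n=5f{+}1$. A ledger configured for $C=3f{+}1$ limits that coalition to one rollback per player. A ledger configured for $C=4f{+}1$ lets the same coalition cause arbitrarily many.

\paragraph{Scope.}
The bounds concern recovery after a fork, and place no limit on deterrence by deposits. Theorem~\ref{thm:one-lower} uses $2^m$ values and the absence of a default. It does not apply if the players may answer a fork with a fixed empty block, or if they choose among only a few candidates.

\paragraph{Cost.}
We have not optimized communication or latency. Our protocols forward everything, and the epochs of Algorithm~\ref{alg:climb} grow quadratically in length. A rollback in Algorithm~\ref{alg:ledger} may reorder the whole log.

\paragraph{The deterministic gap.}
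The bound of Theorem~\ref{thm:climb} is the product of $O(f/H)$ stages and $O(f/H)$ branches per stage. We do not know whether a deterministic protocol can avoid starting afresh in each stage.

\section{Conclusion}\label{sec:conclusion}

For deterministic ledgers that stay live after a fork, each exclusion halves the number of branches available to the coalition, and no protocol needs fewer rollbacks. This makes $11/15$ and $4/5$ exact thresholds of the $5f{+}1$ model. For a single decision, fractional votes keep the number of revocations constant against every fixed coalition fraction below one. That constant must grow at least linearly in $f/H$, and need grow at most quadratically.

\end{document}
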